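# The optimal reward lies in the domain of the generator: discounted control of commuting symmetric Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov control processes whose generators are combinations of finitely many commuting symmetric Markov generators $L_1,\dots,L_n$, with coefficients between two positive constants. Our main result is a Calderón–Zygmund inequality: for all large finite $p$, the $L^p$ norm of a constant-coefficient Bellman operator applied to $v$ controls that of every $L_jv$. The constant does not depend on the state space or on the generators. It follows that the infinite horizon discounted optimality equation has a unique solution in the $L^p$ domain of the generators. For this we assume a compact action space, data continuous in the action and measurable in the state, a reward dominated in $L^p$, and coefficients that generate the same cone at every state. Suppose also that the semigroups are Feller, with a polynomial on-diagonal heat kernel bound of exponent less than $p$. Then this solution is the optimal reward, and there is a nonrandomized stationary strategy that is optimal for every initial state.

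## 1 Introduction

Our subject is the optimality equation of a continuous-time Markov control process with discounted reward. Building on Doshi [8], Prieto-Rumeau and Hernández-Lerma [20] derive this equation by a single argument that covers both diffusions and Markov chains. They assume that the unknown optimal reward $V^*$ belongs to the domain of the generator under every strategy, and they leave aside whether a measurable selector defines a Markov process [20, Assumption E and Remark 2.1]. When the action affects the leading part of the generator, these two points contain most of the difficulty.

For nondegenerate diffusions they are settled by Krylov's occupation estimate [16] and Caffarelli's $W^{2,p}$ estimate [4]. See [17] for the whole-space form of the latter, and [3] for an earlier $L^2$ method for two operators. For jump processes, Kitano [14], building on Guillen and Schwab [11], obtained an analogue of Caffarelli's estimate for stable kernels whose angular part is a quadratic form. His proof reduces the problem to second order equations. For more general Lévy generators, linear estimates are available [1, 7]. The nonlinear $L^p$ results just mentioned depend on Euclidean covering arguments, scaling and Hölder regularity.

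We show that none of this structure is needed. Let $L_1,\dots,L_n$ be arbitrary commuting symmetric Markov generators, and let $\mathcal C\subset[\lambda,\Lambda]^n$ be compact, where $\lambda>0$. We prove that

$$\sum_j\|L_jv\|_p\le C\,\Big\|\max_{c\in\mathcal C}\sum_jc_jL_jv\Big\|_p,\qquad 1+16n\Lambda^2/\lambda^2\le p<\infty,$$

with $C=C(n,\lambda,\Lambda,p)$. To our knowledge, this is new even for general symmetric Lévy processes. Under Assumptions A–C below, which involve only the data of the model, both postulates of [20] become theorems.

The proof studies the vector $(L_jv)_j$ after smoothing by the semigroups. We show that if the right-hand side above were small, then at each point a single $c\in\mathcal C$ would almost annihilate this vector over a long range of smoothing scales. We then use the identity $L_iL_jv=L_jL_iv$ to show that the vector itself would be small.

Several ingredients have precedents. That $v$ minus an average of $v$ is a subsolution is the basic observation behind the Evans–Krylov theorem; see [5]. Monotonicity of an auxiliary function along a semigroup is a standard source of dimension-free inequalities; see [6]. Occupation estimates for kinetic processes were obtained recently in [12, 19], and for stable jumps in [22]. The heat flow method of [19] is the closest precedent for our Lemma 6.3.

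Section 2 describes the model. Sections 3 and 4 state the analytic and the control results, and Section 5 gives examples. Section 6 collects the lemmas, and Sections 7 and 8 contain the proofs. Finite horizon problems are not treated.

## 2 The control model

The state space $X$ is a Borel space with a $\sigma$-finite measure $m$. We fix $n\ge1$, $0<\lambda\le\Lambda$, and an exponent

$$1+16n\Lambda^2/\lambda^2\le p<\infty. \tag{1}$$

A norm without subscript is that of $L^p=L^p(m)$.

**Assumption A.** For $j=1,\dots,n$, $(P^j_t)_{t\ge0}$ is a strongly continuous semigroup on $L^2(m)$ given by $m$-symmetric probability kernels. These semigroups commute with one another.

Let $L_j$ be the generator of $P^j$. Let $\mathcal W$ be the intersection of the $L^p$ domains of the $L_j$, with the graph norm. For $u\in[0,\infty)^n$ and $\mathbf 1=(1,\dots,1)$, put

$$P(u)=P^1_{u_1}\cdots P^n_{u_n},\qquad P_s=P(s\mathbf 1),\qquad L=L_1+\dots+L_n.$$

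**Assumption B.**

(a) The action space $A$ is compact metric. The functions $c:X\times A\to[\lambda,\Lambda]^n$ and $r:X\times A\to\mathbb R$ are Borel, and continuous in $a$.

(b) The convex cone generated by $c(x,A)$ does not depend on $x$.

(c) The function $\bar r=\max_a|r(\cdot,a)|$ is in $L^p$.

Part (b) holds, for instance, if $c(x,a)$ is a vector depending only on $a$, multiplied by a positive scalar function of $(x,a)$. The controlled generator is $L^av(x)=\sum_jc_j(x,a)L_jv(x)$. Given a discount factor $\alpha>0$, the optimality equation is

$$\alpha v(x)=\max_{a\in A}\{r(x,a)+L^av(x)\}. \tag{2}$$

**Strategies.** The next assumption is used only for the results of Section 4.

**Assumption C.** The space $X$ is locally compact, separable and metric, $m$ is a Radon measure of full support, and the $P^j$ are Feller semigroups on $C_0(X)$. For some $d<p$ and $C<\infty$, we have $\|P_s\|_{L^1\to L^\infty}\le Cs^{-d}$ for $0<s\le1$.

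Let $\mathcal D$ consist of the functions in $\mathcal W$ that are also in the $C_0$ domain of every $L_j$. A *strategy* with initial state $x$ is a filtered probability space carrying a progressive $A$-valued process $a(\cdot)$ and an adapted càdlàg process $x(\cdot)$, with $x(0)=x$, such that

$$v(x(t))-\int_0^tL^{a(s)}v(x(s))\,ds \tag{3}$$

is a martingale for all $v\in\mathcal D$. History dependence and randomization are thus allowed. The strategy is *stationary* if $a(t)=f(x(t))$ for a Borel selector $f:X\to A$. The optimal reward $V^*(x)$ is the supremum, over all strategies with initial state $x$, of

$$E\int_0^\infty e^{-\alpha t}r(x(t),a(t))\,dt.$$

Theorem 4.1 shows that these expectations are finite.

## 3 The optimality equation

We write $\lesssim$ for inequality up to a constant depending only on $n,\lambda,\Lambda,p$. Further dependence is shown by a subscript, as in $C_\eta$. The following is our main result.

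**Theorem 3.1.** *Suppose that Assumption A and (1) hold, and let $\mathcal C\subset[\lambda,\Lambda]^n$ be nonempty and compact. Then*

$$\sum_j\|L_jv\|\lesssim\Big\|\max_{c\in\mathcal C}\sum_jc_jL_jv\Big\|\qquad\text{for every }v\in\mathcal W.$$

**Theorem 3.2.** *Under Assumptions A, B and (1), exactly one $V\in\mathcal W$ satisfies (2) almost everywhere. Moreover,*

$$\alpha\|V\|+\sum_j\|L_jV\|\lesssim\|\bar r\|.$$

## 4 The infinite horizon problem

**Theorem 4.1.** *Suppose that Assumptions A, B(a), C and (1) hold.*

*(i) There is a constant $C$ such that, for every initial state, every strategy and every Borel $g\ge0$,*

$$E\int_0^\infty e^{-\alpha t}g(x(t))\,dt\le C\|g\|. \tag{4}$$

*(ii) Every Borel selector defines a stationary strategy from every initial state. The laws can be chosen to form a time-homogeneous strong Markov process.*

**Theorem 4.2.** *Suppose that Assumptions A, B, C and (1) hold.*

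*(i) The optimal reward $V^*$ is in $C_0(X)\cap\mathcal W$, and it is the solution given by Theorem 3.2. For suitable Borel versions of the $L_jV^*$, equation (2) holds at every state.*

*(ii) The process (3) with $v=V^*$ is a martingale under every strategy and for every initial state.*

*(iii) There are Borel selectors attaining the maximum in (2). Every stationary strategy defined by such a selector is optimal, whatever the initial state.*

The regularity required in [20, Assumption E(a)–(c)] is therefore a conclusion here, although the reward may be discontinuous and unbounded.

**Remark 4.3.** The condition $\lambda>0$ cannot be dropped. Take $X=\mathbb R$, $L^a=a\,d^2/dx^2$ with $a\in\{0,1\}$, and $r(x,a)=(1-a)\alpha e^{-2\sqrt\alpha|x|}$. It is optimal to move until the origin is reached and then to stay there. So $V^*(x)=e^{-\sqrt\alpha|x|}$, and part (ii) fails because of local time at $0$.

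## 5 Examples

**Controlled Lévy processes.** Let the $L_j$ generate symmetric Lévy processes on $\mathbb R^N$, with characteristic exponents $\psi_j$. Assumption A always holds. If $\sum_j\psi_j(\xi)\ge\gamma|\xi|^\beta$ for large $|\xi|$, where $\beta,\gamma>0$, then Fourier inversion gives Assumption C for $p>N/\beta$. The Lévy measures may be singular or purely atomic, the $L_j$ may have different orders, and no scaling property is needed.

The kernels do range over a finite-dimensional family. For arbitrary measurable uniformly elliptic kernels, integral Aleksandrov–Bakelman–Pucci estimates fail [13].

**Controlled diffusions.** Every bounded, uniformly elliptic family of constant-coefficient second order operators without lower order terms can be written as $\sum_jc_j\partial_{e_j}^2$. Here the finitely many directions $e_j$ are fixed, and the $c_j$ lie between positive constants [10, Lemma 17.13]. We thus recover the whole-space form of Caffarelli's estimate for Bellman operators, in a smaller range of $p$. For the Laplacians of $n$ groups of variables, our exponent and constant do not depend on the sizes of the groups.

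**Controlled speeds.** Let $X=X_1\times\dots\times X_n$, and let $L_j$ generate a conservative reversible Markov process on $X_j$. The controller chooses the speed of each component. The generators commute automatically, so Theorem 3.1 applies to arbitrary components, including infinite-dimensional ones.

Assumption C holds for large $p$ if each component is Feller with a polynomial on-diagonal bound. One may combine, for example, Brownian motion on the Sierpiński gasket [2], a symmetric stable process, and a nonexplosive denumerable chain with unbounded symmetric rates.

## 6 Preliminary results

In this section the generators are bounded. That is, $L_j=(Q_j-I)/h$, where $h>0$ and the $Q_j$ are commuting symmetric probability kernels. No constant will depend on $h$. Each function $P(u)\phi$ is given by a power series in $u$, so pointwise statements about it hold outside a single null set. Operators act on vector functions componentwise.

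Put $q=p/(p-1)=1+\delta$. By (1), $p>4$ and $\delta\le\lambda^2/(16n\Lambda^2)$.

For two points $x,x'$ we write $\phi=\phi(x)$, $\phi'=\phi(x')$ and $\Delta\phi=\phi'-\phi$. Let $J_j(dx,dx')=m(dx)Q_j(x,dx')/(2h)$ and $J=\sum_jJ_j$. Then

$$-\langle L_j\phi,\psi\rangle=\int\Delta\phi\,\Delta\psi\,dJ_j,\qquad \phi\in L^p,\ \psi\in L^q. \tag{5}$$

**Lemma 6.1.** *The operators*

$$\mathsf M\phi=\sup_uP(u)|\phi|,\quad \mathsf N\phi=\sup_{s>0}\sum_j|sL_jP_s\phi|,\quad \mathsf G\phi=\Big(\sum_j\int_0^\infty|sL_jP_s\phi|^2\frac{ds}s\Big)^{1/2}$$

*have norm $\lesssim1$ on $L^p$. So does $\mathsf M$ on $L^q$.*

*Proof.* For $n=1$ these are Stein's maximal and Littlewood–Paley inequalities for symmetric Markov semigroups, whose constants depend only on the exponent [21, Chapters III and IV]. Iteration gives the bound for $\mathsf M$.

Write $P_s=P_s'P^j_s$, so that $|sL_jP_s\phi|\le P'_s|sL_jP^j_s\phi|$. This gives the bound for $\mathsf N$. For $\mathsf G$, square this inequality, apply Jensen's inequality, integrate against $0\le\psi\in L^{p/(p-2)}$, and use $P'_s\psi\le\mathsf M\psi$. ∎

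**Lemma 6.2.** *On the cone $\{(u,v):u\ge0,\ v\in u[\lambda,\Lambda]^n\}$, the function*

$$B(u,v)=\frac{\lambda}{4q}u^q-\frac\delta\lambda u^{q-2}|v|^2$$

*satisfies $B\ge\lambda u^q/16$ and $|\nabla B|\lesssim u^\delta$. For any two points of the cone and every $j$,*

$$\Delta(\nabla B)\cdot\Delta(u,v)\le\Delta v_j\,\Delta(u^\delta).$$

*Proof.* The first two claims follow from the bound on $\delta$. Write $v=u\pi$ and $R=\sqrt n\Lambda$. By symmetry and continuity, assume $u'\ge u>0$. Put $e=\Delta u\,\Delta(u^\delta)$ and $\xi=(u^\delta u')^{1/2}|\Delta\pi|$. Concavity gives $\delta u'^{\,\delta-1}\Delta u\le\Delta(u^\delta)\le\delta u^{\delta-1}\Delta u$, and so

$$u\,\Delta(u^\delta)|\Delta\pi|\le\delta u^\delta\Delta u\,|\Delta\pi|\le\xi\sqrt{\delta e}.$$

Let $D=\Delta(\nabla(u^{q-2}|v|^2))\cdot\Delta(u,v)$. Direct expansion gives

$$D=(u'^{\,\delta}u+u^\delta u')|\Delta\pi|^2+\Delta(u^\delta)\Delta(u|\pi|^2)+\delta\,\Delta u\,\Delta(u^\delta|\pi|^2).$$

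We have $\Delta(u^\gamma|\pi|^2)\ge-2Ru^\gamma|\Delta\pi|$ for $\gamma>0$. Hence

$$D\ge\xi^2-4R\xi\sqrt{\delta e}\ge\xi^2/2-8R^2\delta e.$$

Since $\Delta v_j=\pi_j'\Delta u+u\Delta\pi_j$, we also have

$$\Delta v_j\,\Delta(u^\delta)\ge\lambda e-\xi\sqrt{\delta e}\ge\lambda e/2-\delta\xi^2/(2\lambda).$$

Therefore $\Delta v_j\,\Delta(u^\delta)+(\delta/\lambda)D\ge(\lambda/2-8R^2\delta^2/\lambda)e\ge\lambda e/4$, which is the claim. ∎

**Lemma 6.3.** *Let $\pi:X\to[\lambda,\Lambda]^n$ be measurable and let $\mathcal L=\sum_j\pi_jL_j$. For every $S>0$, the operator $R_S=(I-S\mathcal L)^{-1}$ exists on $L^p$ and is positive. Moreover,*

$$\|R_S^*w\|_q\lesssim\frac1S\int_0^S\|P_sw\|_q\,ds\quad(w\ge0),\qquad\Big\|\sup_{S\in2^{\mathbb Z}}R_S|\phi|\Big\|\lesssim\|\phi\|. \tag{6}$$

*In particular, $\|R_S\|\lesssim1$.*

*Proof.* Consider finitely many values of $S$ for which $R_S$ exists and is positive. Take $0\le w_S\in L^q$, and put

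$$\rho_S=R_S^*w_S,\qquad\rho=\sum_S\rho_S,\qquad\omega=(\mathsf M\rho)^\delta.$$

Then $\|\omega\|\lesssim\|\rho\|_q^\delta$ and

$$\rho_S-S\sum_jL_j(\pi_j\rho_S)=w_S. \tag{7}$$

Fix $\kappa\ge1$ and let $(u_s,v_s)=P_s\sum_{\kappa S>s}(\rho_S,\pi\rho_S)$. Away from the times $s=\kappa S$, formula (5), Lemma 6.2 and (7) yield

$$-\frac d{ds}\int B(u_s,v_s)\,dm\le-\Big\langle\sum_jL_jv_{s,j},u_s^\delta\Big\rangle\le\sum_{\kappa S>s}\frac1S\langle P_sw_S,\omega\rangle.$$

At $s=\kappa S$ the integral jumps by at most a constant times $\langle P_{\kappa S}\rho_S,\omega\rangle$. By (7), this pairing is at most

$$\langle P_{\kappa S}w_S,\omega\rangle+(\Lambda/\kappa)\langle\rho_S,\mathsf N\omega\rangle.$$

The integral vanishes for large $s$, and it is at least $\lambda\|\rho\|_q^q/16$ at $s=0$. Since $\langle\rho,\mathsf N\omega\rangle\lesssim\|\rho\|_q^q$, a large $\kappa\lesssim1$ gives

$$\|\rho\|_q^q\lesssim\sum_S\Big\langle\frac1S\int_0^{\kappa S}P_sw_S\,ds+P_{\kappa S}w_S,\ \omega\Big\rangle.$$

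For a single $S$ this proves the first bound in (6), because $\|P_sw\|_q$ is nonincreasing. In general the right-hand side is $\lesssim\langle\sum w_S,\mathsf M\omega\rangle$. So $\|\sum R_S^*w_S\|_q\lesssim\|\sum w_S\|_q$, which is the dual form of the second bound.

It remains to prove existence. The operator $\mathcal L+n\Lambda/h$ is bounded and positive, so $(\beta-\mathcal L)^{-1}$ exists and is positive for large $\beta$. Whenever this is so, its norm is at most $C/\beta$, where we may take $C\ge1$. The Neumann series then extends existence and positivity to $((1-1/C)\beta,\beta]$, and hence to all positive numbers. ∎

For $b\in(0,\infty)^n$ put $\bar P^b_s=s^{-1}\int_0^sP(tb)\,dt$. We measure oscillation by

$$O_T(\phi)=\Big(\iint|\Delta\phi|^pP_T(x,dx')m(dx)\Big)^{1/p},\qquad\Omega_T(\phi)=\sum_{k\ge0}2^{-k}O_{2^kT}(\phi).$$

**Lemma 6.4.** *Let $\phi\in L^p$.*

*(a) $\|(I-R_T)\phi\|\lesssim\Omega_T(\phi)$.*

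*(b) Let $U_S$ be $\bar P_S^{\mathbf 1}$, or $P_{S+\sigma}$ with $\sigma=\sigma(S)\ge0$. With sums over $S\in2^{\mathbb Z}$, and for $l\ge0$,*

$$\sum_S\Omega_{2^lS}(U_S\phi)^p\lesssim(l+1)\|\phi\|^p,\qquad\sum_S\big(\|(P_S-\bar P^b_S)\phi\|^p+\|SL_jP_S\phi\|^p\big)\le C_b\|\phi\|^p.$$

*(c) If $\mathcal S$ is a geometric progression of ratio $2^\ell$, $\ell\ge1$, and $\sigma=4^{-\ell}S$, then $\sum_{S\in\mathcal S}\|(P_\sigma-P_{\sigma+S})\phi\|^p\lesssim\|\phi\|^p$.*

*Proof.* Part (a) follows from $\|L_jP_s\|\lesssim1/s$ and the identities

$$(I-R_T)\phi=(I-R_T)(I-P_T)\phi-TR_T\mathcal LP_T\phi,\qquad L_jP_T\phi=\sum_{k\ge0}L_jP_{2^kT}(I-P_{2^kT})\phi.$$

Since $\|L_jP_s\phi\|$ is nonincreasing, $\sum_S\|SL_jP_S\phi\|^p\lesssim\int(\mathsf N\phi)^{p-2}(\mathsf G\phi)^2dm\lesssim\|\phi\|^p$.

For the other sums we interpolate between $L^2$ and $L^\infty$. The linear maps involved are differences of Markov operators, so they have norm at most $2$ on $L^\infty$. On $L^2$ we use the joint spectral theorem, with $\xi$ the spectral variable of $-L$.

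- The sum $\sum_SO_{2^kS}(U_S\phi)^2$ has multiplier at most $2\sum_S\min(1,2^kS\xi)\min(1,(S\xi)^{-2})\lesssim k+1$. After interpolation, sum over $k$ by Minkowski's inequality.
- The multiplier of $P_S-\bar P_S^b$ has modulus at most $C_b\min(S\xi,(S\xi)^{-1})$.
- The multipliers in (c) lie between $0$ and $e^{-\sigma\xi}-e^{-2^\ell S\xi}$. They therefore sum to at most $3$. ∎

**Lemma 6.5.** *Let $s\mapsto W_s$ be a locally Lipschitz curve of vector functions in $L^p$. Then*

$$\int_0^\infty\!\!\int(|W|+|W'|)^{p-2}|\Delta W|^2\,dJ\,ds\lesssim\|W_0\|^p+\int_0^\infty\!\!\int|W|^{p-2}\big(W\cdot(\partial_s-L)W\big)_+dm\,ds.$$

*If $W_s=P_sW_0\to0$, the left-hand side is comparable to $\|W_0\|^p$.*

*Proof.* Differentiate $\|W_s\|^p$ and use (5). The quantity $\Delta(|W|^{p-2}W)\cdot\Delta W$ is comparable to $(|W|+|W'|)^{p-2}|\Delta W|^2$. ∎

## 7 Proof of results in Section 3

For $v\in\mathcal W$ we have $(P_h^j-I)v/h\to L_jv$ in $L^p$. It therefore suffices to prove Theorem 3.1 for the bounded generators of Section 6. Put

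$$y=(-L_jv)_j,\qquad y_s=P_sy,\qquad H(y)=\min_{c\in\mathcal C}c\cdot y,\qquad g=|H(y)|.$$

We normalize $\|y\|=1$, and we must bound $\|g\|$ from below. Note that $\|g\|\lesssim1$, that $y_s\to0$ in $L^p$, and that $H(P(u)y)\ge-\mathsf Mg$ by concavity.

**Proposition 7.1.** *Given $\varepsilon>0$ and $M\ge1$, there is a function $G$ with $\|G\|\le\varepsilon+C_{\varepsilon,M}\|g\|$ and the following property. For almost every $x$ and every $s>0$, some $c\in\mathcal C$ satisfies*

$$|c\cdot P(u)y(x)|\le G(x)\qquad\text{for all }u\in[s,Ms]^n.$$

*Proof.* Choose a measurable $\pi(x)\in\mathcal C$ with $\pi\cdot y=H(y)$, and let $\mathcal L,R_S$ be as in Lemma 6.3. Put

$$g^*=\mathsf Mg+\sup_{S\in2^{\mathbb Z}}R_S\mathsf Mg,$$

so that $\|g^*\|\lesssim\|g\|$. For $b\in(0,\infty)^n$, the function $D=\bar P_s^b(b\cdot y)=(v-P(sb)v)/s$ satisfies

$$-s\mathcal LD=\pi\cdot y-\pi\cdot P(sb)y\le g-H(P(sb)y).$$

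Applying $R_T$ gives

$$(I-R_T)\bar P^b_s(b\cdot y)\le\frac Ts\,R_T\big[g-H(P(sb)y)\big]. \tag{8}$$

Let $b_j$ be the $j$th unit vector plus $\lambda\mathbf 1/(n\Lambda)$. Every $c\in\mathcal C$ is a combination of the $b_j$ with coefficients in $[0,\Lambda]$.

Fix a small $\theta\in2^{\mathbb Z}$ and an integer $\ell$ with $2^\ell\ge2M$. For $S\in2^{\mathbb Z}$ put

$$\sigma=4^{-\ell}S,\qquad T=S/\theta,\qquad y^+=y+\frac{g}{n\lambda}\mathbf 1,\qquad\phi=P_\sigma y^+,\qquad\psi=P_S\phi.$$

Then $c\cdot y^+\ge0$ for all $c\in\mathcal C$, and the same holds for $\phi$ and $\psi$.

*(i) Choice of scales.* Define

$$E_S=\big|(I-R_S)\big(H(y_S)-\bar P^{\mathbf 1}_S(\mathbf 1\cdot y)\big)\big|+|(I-R_T)\psi|+\sum_j\big|(I-R_T)(P_\sigma-\bar P_\sigma^{b_j})y\big|+S\sum_j|L_jy_S|,$$

and let $e_S=\|E_S\|+O_S(\psi)$. Since $H$ is Lipschitz, Lemma 6.4 gives $\sum_Se_S^p\le C_\theta$, independently of $\ell$. The set $2^{\mathbb Z}$ splits into $\ell$ progressions of ratio $2^\ell$. One of them, $\mathcal S$, therefore satisfies

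$$\sum_{S\in\mathcal S}e_S^p\le C_\theta/\ell. \tag{9}$$

Moreover, (8) with $b=\mathbf 1$ and both times equal to $S$ gives

$$H(y_S)\le g^*+E_S. \tag{10}$$

*(ii) Passage from scale $S$ to scale $\sigma$.* Let $\Gamma=\theta^{-p}$ and $\kappa=C_0T/\sigma$, where $C_0$ is a large constant. Define

$$\Xi_S(x)=\max\{c\cdot\phi(x):c\in\mathcal C,\ c\cdot\phi(x)\ge\Gamma\,c\cdot\psi(x)+\kappa g^*(x)\},$$

with $\max\emptyset=0$. Thus

$$c\cdot\phi\le\Gamma\,c\cdot\psi+\kappa g^*+\Xi_S\qquad\text{for all }c\in\mathcal C. \tag{11}$$

Writing $\Xi=\Xi_S$, we claim that

$$\|\Xi\|\lesssim\theta\|\phi-\psi\|+C_\theta e_S. \tag{12}$$

Where $\Xi(x)>0$, let $c(x)$ attain the maximum. Then $\Xi/2\le c(x)\cdot(\phi-\psi)$. By (8), $(I-R_T)(b_j\cdot\phi)\lesssim(T/\sigma)g^*+E_S$. Expand $c(x)$ in the $b_j$ and use

$$\phi-\psi=(I-R_T)\phi-(I-R_T)\psi+R_T(\phi-\psi).$$

Since $\kappa g^*\le\Xi$, the term containing $g^*$ is absorbed when $C_0$ is large. We obtain $\Xi\lesssim E_S+R_T|\phi-\psi|$. Multiply by $w=\Xi^{p-1}$, integrate, and use the first bound in (6):

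$$\|\Xi\|^p\lesssim e_S\|\Xi\|^{p-1}+\|\phi-\psi\|\big(\theta\|\Xi\|^{p-1}+\|P_{S/2}w\|_q\big). \tag{13}$$

Hölder's inequality gives $P_{S/2}w\le(P_{S/2}\Xi^p)^{1-2/p}(P_{S/2}\Xi^{p/2})^{2/p}$. Hence

$$\|P_{S/2}w\|_q\le\|\Xi\|^{p-2}\langle\Xi^{p/2},P_S\Xi^{p/2}\rangle^{1/p}.$$

By symmetry, the last pairing is at most

$$2\iint_{0<\Xi'\le\Xi}\Xi^{p-1}\Xi'\,P_S(x,dx')\,m(dx).$$

The pairs with $\sqrt n\Lambda|\Delta\psi|>\Xi/\Gamma$ contribute $\lesssim\Gamma^pe_S^p$. For the other pairs, $c(x')$ lies in the compact set

$$\mathcal C_x=\{c\in\mathcal C:c\cdot\psi(x)\le2\Xi(x)/\Gamma\}.$$

Following Auerbach's argument, choose a basis $c^1,\dots,c^k\in\mathcal C_x$ of the span of $\mathcal C_x$ with maximal volume. By Cramer's rule, all elements of $\mathcal C_x$ have coordinates in $[-1,1]$. Hence $\Xi(x')\le\sum_ic^i\cdot\phi(x')$ for these pairs. This sum is nonnegative, and its integral against $P_S(x,dx')$ is $\sum_ic^i\cdot\psi(x)\le2n\Xi(x)/\Gamma$. Consequently,

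$$\|P_{S/2}w\|_q\lesssim\|\Xi\|^{p-2}(\theta\|\Xi\|+\Gamma e_S).$$

Substitution in (13) and Young's inequality prove (12).

*(iii) Conclusion.* Let $S\in\mathcal S$ and $u\in[\sigma,S]^n$. Apply $P(u-\sigma\mathbf 1)$ to (11). Then, at the point $x$, take $c$ with $c\cdot y_S(x)=H(y_S(x))$. Using (10), the bound $|P(u)y_S-y_S|\le n\mathsf ME_S$, and $c\cdot P(u)y^+\ge0$, we get

$$|c\cdot P(u)y(x)|\lesssim\big[(\Gamma+\kappa)\mathsf Mg^*+\Gamma\mathsf ME_S+\mathsf M\Xi_S\big](x).$$

Every interval $[s,Ms]$ lies in $[\sigma,S]$ for some $S\in\mathcal S$. We may therefore take $G$ to be a constant multiple of

$$(\Gamma+\kappa)\mathsf Mg^*+\Big(\sum_{S\in\mathcal S}(\Gamma\mathsf ME_S+\mathsf M\Xi_S)^p\Big)^{1/p}.$$

By (9), (12) and Lemma 6.4(c),

$$\|G\|\lesssim C_{\theta,\ell}\|g\|+\theta+C_\theta\ell^{-1/p}.$$

Choose $\theta$ first and then $\ell$. ∎

**Proposition 7.2.** *There are $K>1$ and $\varepsilon_0>0$, depending only on $n,\lambda,\Lambda,p$, such that*

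$$\Big\|\sup_s|H(y_s)|\Big\|+\Big\|\sup_s|y_s-y_{Ks}|\Big\|>\varepsilon_0.$$

*Proof.* Suppose that the left-hand side is at most $\varepsilon\le1$. In particular, $\|g\|\le\varepsilon$.

Fix a small $\eta>0$. Average $H$ over linear changes of variables close to the identity, and subtract $\frac32\eta|\cdot|$. This gives a concave, positively homogeneous function $\tilde H$, smooth away from $0$, with

$$H-2\eta|\cdot|\le\tilde H\le H-\eta|\cdot|,\qquad\lambda/2\le\partial_j\tilde H\le2\Lambda.$$

Let $\nu=\max(-\tilde H,0)$, which is convex, and let $\Psi(\zeta)=|\zeta|^{p-2}\nabla\tilde H(\zeta)$. Let $0\le\chi\le1$ be homogeneous of degree zero and smooth away from $0$, with $\chi=1$ on $\{\tilde H\le-\eta|\cdot|/2\}$ and $\chi=0$ on $\{\tilde H\ge-\eta|\cdot|/4\}$.

In this proof $y$ stands for $y_s$, and $\nu,\Psi,\chi$ are evaluated at $y_s$. Put

$$\hat y=y_{Ks},\qquad z=y-\hat y,\qquad Y=|y|+|y'|,\qquad Z=|z|+|z'|,\qquad d\mu=dJ\,ds.$$

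*(i) Energy bounds.* Lemma 6.5 shows that $\int Y^{p-2}|\Delta y|^2d\mu$ is comparable to $1$.

By convexity, $(\partial_s-L)\nu\le0$. At $s=0$ we have $\nu\le g+2\eta|y_0|$. So Lemma 6.5 with $W=(\eta y,\nu)$ gives

$$\int Y^{p-2}|\Delta\nu|^2d\mu\lesssim\eta^2+C_\eta\varepsilon^p. \tag{14}$$

Next take $W=(\varepsilon y,z)$. We have $z_0=0$ and $(\partial_s-L)z=(1-K)L\hat y$. Pointwise, both $z$ and $s(\partial_s-L)z$ have $L^2(ds/s)$ norm at most $C_K\mathsf Gy_0$. The right-hand side in Lemma 6.5 is thus at most

$$\varepsilon^p+C_K\int(\varepsilon\mathsf My_0+\sup_s|z|)^{p-2}(\mathsf Gy_0)^2dm\le C_K\varepsilon^{p-2}.$$

Dividing by $\varepsilon^2$, we obtain

$$\int Z^{p-2}(|\Delta y|^2+|\Delta z|^2)\,d\mu\le C_K\varepsilon^{p-4}. \tag{15}$$

Since $Y\le|\hat y|+|\hat y'|+Z$, rescaling time also gives

$$\int Y^{p-2}|\Delta\hat y|^2d\mu\lesssim K^{-1}+C_K\varepsilon^{p-4}. \tag{16}$$

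*(ii) Use of commutativity.* We have $L_jy_i=L_iy_j$. By (5), for each $s$,

$$\sum_{i,j}\int\Delta y_i\,\Delta(\Psi_jz_i)\,dJ_j=\sum_{i,j}\int\Delta y_j\,\Delta(\chi\Psi_jz_i)\,dJ_i-\sum_{i,j}\langle L_jy_i,(1-\chi)\Psi_jz_i\rangle. \tag{17}$$

We use the rule $\Delta(\phi\psi)=\frac12(\phi+\phi')\Delta\psi+\frac12(\psi+\psi')\Delta\phi$ and the bound $|\Delta\Psi|+|\Delta(\chi\Psi)|\le C_\eta Y^{p-3}|\Delta y|$. For each $j$, the integrand on the left of (17), summed over $i$, is at least

$$C^{-1}Y^{p-2}|\Delta y|^2-CY^{p-2}|\Delta\hat y|^2-C_\eta ZY^{p-3}|\Delta y|^2.$$

For the first term on the right, we claim that

$$|\chi\Psi\cdot\Delta y|\le Y^{p-2}|\Delta\nu|+C_\eta Y^{p-3}|\Delta y|^2.$$

Suppose that $\chi\ne0$ and that $|\Delta y|/|y|$ is small in terms of $\eta$. Then $\tilde H<0$ at both points, so $\Delta\nu=-\Delta\tilde H$, and the claim follows from Taylor's formula. In the remaining cases either $\chi=0$ or $|y|\le C_\eta|\Delta y|$, and the claim is immediate. The same bound holds for $\chi'\Psi'$.

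Since $|\Delta z|\le Z$, the integrand of that term, summed over $j$, is at most

$$Y^{p-2}|\Delta\nu|(|\Delta y|+|\Delta\hat y|)+C_\eta ZY^{p-3}|\Delta y|^2.$$

Finally, $|y|\le2H(y)/\eta$ wherever $\chi\ne1$. So the last term of (17), integrated in $s$, has modulus at most

$$C_{\eta,K}\int\sup_s|H(y_s)|^{p-2}(\mathsf Gy_0)^2dm\le C_{\eta,K}\varepsilon^{p-2}.$$

Integrate (17) in $s$, and use Young's inequality to absorb small multiples of $\int Y^{p-2}|\Delta y|^2d\mu$. With (14)–(16), this gives

$$1\lesssim\eta^2+K^{-1}+C_{\eta,K}\varepsilon^{p-4}.$$

This is false if we choose $\eta$ small, $K$ large, and then $\varepsilon=\varepsilon_0$ small. ∎

**Proof of Theorem 3.1.** Take $K$ and $\varepsilon_0$ from Proposition 7.2. Let $0<\theta<1<\tau$, and apply Proposition 7.1 with $M=K+1+\tau\Lambda$. Then

$$-\mathsf Mg\le H(y_s)\le G.$$

Let $z_i$ be the $i$th component of $y_s-y_{Ks}$, and put $\tilde z_i=(\theta s)^{-1}\int_0^{\theta s}P^i_tz_i\,dt$. For every $c\in\mathcal C$,

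$$|z_i-\tilde z_i|\le2\theta\,\mathsf{MN}y,\qquad|P(\tau sc)\tilde z_i|\le\mathsf M(P_{\lambda\tau s}z_i)\le\frac K{\lambda\tau}\mathsf{MN}y.$$

Writing both sides in terms of $v$, we also see that

$$(I-P(\tau sc))\tilde z_i=\frac1{\theta s}(P_s-P_{Ks})(I-P^i_{\theta s})\int_0^{\tau s}P(tc)(c\cdot y)\,dt.$$

The right-hand side involves only the functions $c\cdot P(u)y$ with $u\in[s,Ms]^n$. At the point $x$, take the $c$ given by Proposition 7.1. Then

$$\sup_s|y_s-y_{Ks}|\lesssim(\theta+K/\tau)\,\mathsf{MN}y+(\tau/\theta)G.$$

Choose $\theta$ small, $\tau$ large, and then the $\varepsilon$ of Proposition 7.1 small. Proposition 7.2 now yields $\varepsilon_0\le\varepsilon_0/2+C\|g\|$. Hence $1\lesssim\|g\|$. ∎

**Proof of Theorem 3.2.** Put $L_j^h=(P_h^j-I)/h$.

*(i) Bounded generators.* We solve (2) for the $L^h_j$ by policy improvement. Given a selector $f_k$, put

$$\mathcal L_k=\sum_jc_j(\cdot,f_k)L_j^h,\qquad v_k=(\alpha-\mathcal L_k)^{-1}r(\cdot,f_k).$$

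Let $f_{k+1}$ be a measurable maximizer of the right-hand side of (2) at $v_k$. Then $(\alpha-\mathcal L_{k+1})(v_{k+1}-v_k)\ge0$. By Lemma 6.3, the $v_k$ increase and $\alpha\|v_k\|\lesssim\|\bar r\|$. So they converge in $L^p$, and the limit $V_h$ solves the equation because the $L_j^h$ are bounded.

Fix $x_0$ and put $\mathcal C=c(x_0,A)$. By Assumption B(b), each element of $\mathcal C$ is a nonnegative combination of elements of $c(x,A)$, and conversely. The total weight of such a combination lies in $[\lambda/\Lambda,\Lambda/\lambda]$. Hence

$$\Big|\max_{c\in\mathcal C}\sum_jc_jL^h_jV_h\Big|\le\frac\Lambda\lambda(\bar r+\alpha|V_h|).$$

Theorem 3.1 gives $\sum_j\|L^h_jV_h\|\lesssim\|\bar r\|$.

*(ii) Passage to the limit.* Along a sequence $h\to0$, the functions $V_h$ and $L^h_jV_h$ converge weakly. Testing against the $L^q$ domain of $L_j$ shows that the limits are some $V\in\mathcal W$ and $L_jV$. The asserted bound passes to the limit, as does the linear inequality attached to each action. Thus

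$$F:=\alpha V-\max_a\{r(\cdot,a)+L^aV\}\ge0.$$

Let $\mathcal L_h$ be the bounded generator of a maximizing selector for $V_h$. Since $L_j^hV\to L_jV$,

$$F\le(\alpha-\mathcal L_h)(V-V_h)+o(1),$$

where the error tends to zero in $L^p$. So for $\beta\ge\alpha$,

$$0\le(\beta-\mathcal L_h)^{-1}F\le(\alpha-\mathcal L_h)^{-1}F\le V-V_h+o(1).$$

Thus $(\beta-\mathcal L_h)^{-1}F\to0$ weakly. On the other hand, for $\phi\in\mathcal W$, Lemma 6.3 gives

$$\|F-\beta(\beta-\mathcal L_h)^{-1}F\|\lesssim\|F-\phi\|+\beta^{-1}\sum_j\|L_j\phi\|.$$

Let $h\to0$, then $\beta\to\infty$, and then $\phi\to F$. We get $F=0$.

*(iii) Uniqueness.* The difference $v$ of two solutions satisfies $\alpha v\le\sum_j\pi_jL_jv$ for some measurable $\pi$ with values in $[\lambda,\Lambda]^n$. Hence $(\alpha-\sum_j\pi_jL_j^h)v\le o(1)$, and Lemma 6.3 gives $v\le0$. Interchanging the solutions gives $v=0$. ∎

## 8 Proof of results in Section 4

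By Assumption C, $\|P_s\|_{L^p\to L^\infty}\le Cs^{-d/p}$ for $s\le1$. So $(I-L)^{-1}$ maps $L^p$ boundedly into $C_0(X)$, and $\mathcal W$ embeds continuously in $C_0(X)$.

Put $I_k=\prod_jk(k-L_j)^{-1}$. This positive operator maps $L^p$ boundedly into $\mathcal W$, and it maps $C_0\cap L^p$ into $\mathcal D$. As $k\to\infty$, it converges strongly to the identity on $\mathcal W$ and on $C_0$. Hence $\mathcal D$ is dense in both spaces.

**Proof of Theorem 4.1.** *Proof of (i).* It suffices to consider $0\le g\in C_c(X)$. Theorem 3.2 provides $U\in\mathcal W$ with

$$\alpha U=g+\max_{c\in[\lambda,\Lambda]^n}\sum_jc_jL_jU,\qquad\|U\|_\infty\le C\|g\|.$$

For each constant $c$, commutativity gives $(\alpha-\sum_jc_jL_j)I_kU\ge I_kg$. This holds everywhere, by continuity. Since $I_kU\in\mathcal D$, the martingale property yields

$$E\int_0^\infty e^{-\alpha t}I_kg(x(t))\,dt\le\|U\|_\infty.$$

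Let $k\to\infty$. The argument applies to any initial law and any progressive coefficients in $[\lambda,\Lambda]^n$.

*Proof of (ii).* We use Krylov's approximation argument; compare [16, 18]. Given a selector $f$, put $\pi=c(\cdot,f)$. Choose continuous $\pi^k:X\to[\lambda,\Lambda]^n$ converging to $\pi$ almost everywhere.

The operator $\sum_j\pi_j^kL_j$ maps the dense space $\mathcal D$ into $C_0$ and satisfies the positive maximum principle. Its martingale problem therefore has a solution on the one-point compactification $\hat X$, for every initial law [9, Theorem 4.5.4].

If $\phi_i\in C_c(X)$ increase to $1$, then $I_1\phi_i\to1$ and $L_jI_1\phi_i\to0$, boundedly and pointwise on $X$. So for any Borel coefficients in $[\lambda,\Lambda]^n$, solutions started in $X$ have càdlàg paths in $X$ [9, Theorem 4.3.8]. Solutions started at infinity stay there.

These laws are tight on the Skorokhod space of $\hat X$, because the generators are uniformly bounded on each test function [9, Theorems 3.9.1 and 3.9.4]. Estimate (4) passes to weak limits. For $v\in\mathcal D$, the functions $\sum_j\pi_j^kL_jv$ converge in $L^p$ to $\sum_j\pi_jL_jv$. By (4), we may replace them in (3) by one function in $C_c(X)$, with an error in expectation that is uniformly small for large $k$. Hence every weak limit solves the martingale problem for $\pi$.

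The same argument shows that the set of all solutions for $\pi$ is compact. Krylov's selection theorem states that if the solutions of such a martingale problem form a compact set, with a solution for each initial law, then they contain a strong Markov family. See [15], [9, Section 4.5] and, for discontinuous coefficients, [18, Section 3]. This proves (ii). ∎

**Proof of Theorem 4.2.** Let $V$ be the continuous version of the solution in Theorem 3.2, and take Borel versions of the $L_jV$. On the null set where (2) fails, give all the $L_jV(x)$ the common value $\xi$ determined by

$$\alpha V(x)=\max_a\Big\{r(x,a)+\xi\sum_jc_j(x,a)\Big\}.$$

Now (2) holds everywhere.

Approximate $V$ in $\mathcal W$, and hence uniformly, by functions in $\mathcal D$. By (4), the corresponding martingales (3) converge in $L^1$. So (3) with $v=V$ is a martingale under every strategy. Since $V$ is bounded,

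$$V(x)=E\int_0^\infty e^{-\alpha t}\big(\alpha V-L^{a(t)}V\big)(x(t))\,dt\ge E\int_0^\infty e^{-\alpha t}r(x(t),a(t))\,dt.$$

Equality holds if $a(t)=f(x(t))$ and $f$ attains the maximum in (2). Such a Borel selector exists by Assumption B(a), and it defines a strategy from every state by Theorem 4.1(ii). Therefore $V=V^*$, and all three assertions follow. ∎
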